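\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{\mathcal D}}
\newcommand{\pto}{\xrightarrow{\mathcal P}}

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality for the Robust Estimator
of Average Treatment Effects from Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference about a policy intervention from panel data needs the limit law of the
estimated average treatment effect (ATE). Roychowdhury, Ganguly and Ghosh obtained this
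law for a robust estimator based on the density power divergence. Their proof appeals to
a general theorem that has seven regularity conditions and uses third derivatives.
We give a short direct proof. In terms of the power $f^{(1+\alpha)/2}$ of the error
density, the increment of the objective function is exactly a centred linear term plus two
terms of second order. One derivative of $f$ therefore makes it asymptotically quadratic,
and completing the square gives the existence, the rate and the limit law of the estimator
together. The proof holds for every $\alpha\ge0$ and needs no smoothness beyond that used
to state the theorem. In particular it covers Laplace errors, which the earlier argument
does not.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Density power divergence; Average treatment
effect; Panel data; Differentiability in quadratic mean.}

\section{Introduction}

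The effect of an intervention on a unit is measured against the outcome that the unit
would have had without it. With panel data, this counterfactual can be predicted from
untreated units, as in the synthetic control method of Abadie and Gardeazabal \cite{AG}.
Hsiao, Ching and Wan \cite{HCW} used a factor model to justify a least squares regression
of the treated unit on the controls, and Li and Bell \cite{LB} found the limit law of the
resulting estimator of the average treatment effect (ATE). To guard against outliers,
Roychowdhury, Ganguly and Ghosh \cite{RGG} replaced least squares by the minimum density
power divergence estimator (MDPDE) of Basu et al.\ \cite{BHHJ}. Their main result
\cite[Theorem 3.4]{RGG} is that the new ATE estimator, the Mean-MDPDE, is asymptotically
normal for every value $\alpha\ge0$ of the tuning parameter.

Nearly all the work behind that result lies in the limit law of the regression MDPDE
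\cite[Theorem 3.1]{RGG}. It is obtained there by quoting Theorem 3.1 of Ghosh and Basu
\cite{GB} and evaluating two matrices block by block. The quoted theorem is of
Cram\'er's type: one Taylor expansion gives a consistent root and another gives its
distribution. Its seven conditions, reproduced in \cite[Appendix A]{BGMP}, include
dominated third derivatives and threefold differentiation under the integral sign.
They are not checked in \cite{RGG}, and they fail for the Laplace density, one of the two
examples named there. Later work on regression and panel models takes the same route
\cite{NBG,GM}. For identically distributed data and $\alpha>0$, Ju\'arez and Schucany
\cite{JS} gave an alternative, which computes the Hessian of the expected criterion and
then quotes two general theorems on M-estimators \cite[Theorems 5.14 and 5.23]{vdV}.

The present paper proves both theorems of \cite{RGG} from one algebraic identity,
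Equation \eqref{EQ:identity} below. In this identity the curvature of the objective
function appears as squares of \emph{first} differences of $g=f^{(1+\alpha)/2}$, where $f$
is the error density. So it is enough to linearize $g$. There is no Hessian to compute,
no differentiation under the integral sign and no separate consistency argument, and no
limit theorem for estimators is quoted.

The idea comes from Le Cam's use of $\sqrt f$ to expand a log-likelihood \cite{LeCam};
see also Pollard \cite{Pollard} and \cite[Theorem 7.2]{vdV}. That is the case $\alpha=0$
of our identity. The other tools are also classical: the reciprocal-scale coordinates of
Olsen \cite{Olsen}, a maximal inequality of the kind used by Jain and Marcus \cite{JM},
and the comparison of a minimizer with that of a nearby quadratic, as in Hjort and Pollard
\cite{HP}. What we add is the extension of Le Cam's device to all $\alpha\ge0$, with the
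observation that in regression the Cauchy--Schwarz inequality supplies enough continuity
to make the expansion uniform.

Section \ref{SEC:setup} recalls the model and the estimator. Section \ref{SEC:asymp}
states and proves the two theorems, and Section \ref{SEC:conclusion} concludes.
Two auxiliary lemmas are proved in Appendices \ref{APP:linear} and \ref{APP:max}.

\section{The Mean-MDPDE of the ATE from Panel Data}
\label{SEC:setup}

\subsection{Model Set-up}

We observe responses $y_{it}$ of $N$ units at times $t=1,\dots,T$, where $T=T_1+T_2$.
Only the first unit is treated, and only for $t>T_1$. With
$x_t=(1,y_{2t},\dots,y_{Nt})\tr$, the model is
\begin{equation}\label{EQ:model}
y_{1t}=x_t\tr\beta+\eta_{1t}+\Delta_{1t}\,1\{t>T_1\},
\end{equation}
and the ATE is $\Delta_1=E[\Delta_{1t}]$. Assumptions (A1) and (A2) of \cite{RGG} serve
to derive \eqref{EQ:model} from a factor model and play no further part. We keep the
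labels of the other assumptions. The first one collects the post-treatment central limit
theorem and law of large numbers used in \cite[(A3) and Eq.~(3.2)]{RGG}.

\begin{enumerate}
\item[(A3)] As $T_2\to\infty$,
\[
S_2:=\frac1{\sqrt{T_2}}\sum_{t>T_1}(\Delta_{1t}-\Delta_1+\eta_{1t})\dto\mathcal N(0,\Sigma_2),
\qquad
\bar x:=\frac1{T_2}\sum_{t>T_1}x_t\pto E[x_t].
\]
\end{enumerate}

From now on $n=T_1$, and unlabelled sums and maxima run over $t\le n$. We write $|\cdot|$
for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\R)$, and $C$ for constants that
do not depend on $n$ or $t$.

\subsection{The Estimator based on Density Power Divergence}

Fix $\alpha\ge0$. For a density $f$, put $u=f'/f$, with $u=0$ where this ratio is
undefined, and let $M^{(\alpha)}_{f,i,j}=\int e^iu(e)^jf(e)^{1+\alpha}\,de$.

\begin{enumerate}
\item[(A4)] Given $x_1,\dots,x_n$, the variables $\eps_t=\eta_{1t}/\sigma$, $t\le n$, are
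independent and identically distributed (IID) with a density $f$ of mean zero and variance
one. The density is either differentiable or locally absolutely continuous, and
$M^{(\alpha)}_{f,0,0}$, $M^{(\alpha)}_{f,0,2}$ and $M^{(\alpha)}_{f,2,2}$ are finite.
\end{enumerate}

This adds nothing to the set-up of \cite{RGG}. The conditioning and the differentiability
are introduced in its Section 2.2, and the three constants occur in the statement of its
Theorem 3.1. We allow absolute continuity in order to include the Laplace density.

The MDPDE of $\theta=(\beta\tr,\sigma^2)\tr$ is based on the residuals
$e_t=(y_{1t}-x_t\tr b)/\varsigma$ and the objective function
\begin{equation}\label{EQ:H}
H(b,\varsigma^2)=\frac1{\varsigma^{\alpha}}\Big[M^{(\alpha)}_{f,0,0}
-\Big(1+\frac1\alpha\Big)\frac1n\sum f(e_t)^\alpha\Big],\qquad\alpha>0.
\end{equation}
For $\alpha=0$ one takes $H=\log\varsigma-n^{-1}\sum\log f(e_t)$. The estimating equations are
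\begin{equation}\label{EQ:est}
\sum f(e_t)^\alpha u(e_t)\,x_t=0,\qquad
\frac1n\sum f(e_t)^\alpha\{1+e_tu(e_t)\}=\frac{\alpha M^{(\alpha)}_{f,0,0}}{1+\alpha}.
\end{equation}
Given the MDPDE $\widehat\beta_\alpha$, the Mean-MDPDE of the ATE is
$\widehat\Delta_1^{(\alpha)}=T_2^{-1}\sum_{t>T_1}(y_{1t}-x_t\tr\widehat\beta_\alpha)$.

\section{Asymptotic Properties of the Estimators}
\label{SEC:asymp}

\subsection{The MDPDE of the Regression Parameters}

We need the following condition on the design. It is weaker than that of \cite{RGG}, where
the regressors are bounded.

\begin{enumerate}
\item[(A5)] $n^{-1}\sum x_tx_t\tr\pto\Sigma_x$, a positive definite matrix, and
$n^{-1/2}\max|x_t|\pto0$.
\end{enumerate}

The first column of $\Sigma_x$ is $\mu_x=\operatorname{plim}n^{-1}\sum x_t$. Define
\[
s(e)=\begin{pmatrix}u(e)\\1+eu(e)\end{pmatrix},\qquad F_t=f(\eps_t)^\alpha,\qquad
B_t=\begin{pmatrix}x_t&0\\0&1/(2\sigma)\end{pmatrix}\in\R^{(N+1)\times2}.
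\]
With $J=\int ss\tr f^{1+\alpha}$ and $\Gamma=\operatorname{Cov}\{F_ts(\eps_t)\}$, put
\begin{equation}\label{EQ:Psi}
\Psi=\operatorname{plim}\frac1n\sum B_tJB_t\tr
=\begin{pmatrix}J_{11}\Sigma_x&J_{12}\mu_x/(2\sigma)\\
J_{12}\mu_x\tr/(2\sigma)&J_{22}/(4\sigma^2)\end{pmatrix},\qquad
\Omega=\operatorname{plim}\frac1n\sum B_t\Gamma B_t\tr .
\end{equation}
These are the matrices $\widetilde\Psi_\alpha$ and $\widetilde\Omega_\alpha$ of \cite{RGG}.
Indeed, in the notation used there,
$(J_{11},J_{12},J_{22})=(\zeta_{11,\alpha},2\zeta_{12,\alpha},4\zeta_{22,\alpha})$ and
$E[F_ts(\eps_t)]=-(\phi_{1,\alpha},2\phi_{2,\alpha})\tr$.
By Lemma \ref{LEM:linear}(i) below, $f$ is bounded and $J$ is positive definite. So
$\Gamma$ is finite, and $\Psi$ is positive definite because it dominates
$\lambda_{\min}(J)\operatorname{diag}(\Sigma_x,1/(4\sigma^2))$.

\begin{theorem}[Theorem 3.1 of \cite{RGG}]\label{THM:MDPDE}
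Let $\alpha\ge0$ and assume (A4)--(A5). There is a sequence
$\widehat\theta_\alpha=(\widehat\beta_\alpha\tr,\widehat\sigma^2_\alpha)\tr$ such that
\[
\sqrt n\,(\widehat\theta_\alpha-\theta)\dto
\mathcal N_{N+1}\big(0,\sigma^2\Psi^{-1}\Omega\Psi^{-1}\big).
\]
With probability tending to one, $\widehat\theta_\alpha$ is a local minimizer of $H$ and,
if $f$ is differentiable, a root of \eqref{EQ:est}.
\end{theorem}

Let $V_\alpha$ be the upper left $N\times N$ block of $\sigma^2\Psi^{-1}\Omega\Psi^{-1}$.
Lemma \ref{LEM:linear}(i) also gives $M^{(\alpha)}_{f,0,1}=0$, so that
$J_{12}=M^{(\alpha)}_{f,1,2}$ and $\Gamma_{11}=M^{(2\alpha)}_{f,0,2}$. When $J_{12}=0$ the
matrix $\Psi$ is block diagonal, and we obtain the following.

\begin{corollary}\label{COR}
If $M^{(\alpha)}_{f,1,2}=0$, then $V_\alpha=\sigma^2v_\beta(\alpha)\Sigma_x^{-1}$, where
$v_\beta(\alpha)=M^{(2\alpha)}_{f,0,2}\big/\big(M^{(\alpha)}_{f,0,2}\big)^2$.
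\end{corollary}

This condition is a standing assumption for the ATE results of \cite{RGG}. It is imposed
there for all $\alpha>0$, which gives the case $\alpha=0$ by dominated convergence.

\subsection{Proof of Theorem \ref{THM:MDPDE}}

Put $\kappa=(1+\alpha)/2$ and $g=f^\kappa$. For $v=(v_1,v_2)\tr$ with $v_2>-1$, let
\[
g_v(e)=\big\{(1+v_2)f(e+v_1+v_2e)\big\}^\kappa,\qquad r_v=g_v-g-\kappa g\,v\tr s .
\]
Thus $r_v$ is the error in linearizing $g_v$ at $v=0$. The first lemma bounds this error,
and the second bounds centred sums of such errors.

\begin{lemma}\label{LEM:linear}
Assume (A4).
\begin{enumerate}
\item[(i)] The density $f$ is bounded, $M^{(\alpha)}_{f,0,1}=0$, and $J$ is positive definite.
\item[(ii)] There are functions $L_\delta\in L^2(\R)$, $0<\delta\le1/2$, with
$\|L_\delta\|\to0$ as $\delta\to0$, such that
$|r_v-r_w|\le L_\delta\,(\delta|v-w|)^{1/2}$ pointwise whenever $|v|,|w|\le\delta$.
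\end{enumerate}
\end{lemma}

\begin{lemma}\label{LEM:max}
Let $X_1,\dots,X_n$ be independent random functions on $[-K,K]^q$ with $X_t(0)=0$ and
$|X_t(h)-X_t(\tilde h)|\le A_t|h-\tilde h|^{1/2}$, where $E[A_t^2]<\infty$. Then
\[
E\sup_h\Big|\sum\{X_t(h)-E X_t(h)\}\Big|\le C_{K,q}\Big(\sum E[A_t^2]\Big)^{1/2}.
\]
\end{lemma}

Every subsequence has a further subsequence along which the limits in (A5) hold almost
surely. By conditioning and dominated convergence, we may therefore treat
$x_1,\dots,x_n$ as nonrandom.

\medskip\noindent\textbf{Step 1: An exact identity.}
For $h=(a\tr,c)\tr$ with $c>-2\sigma\sqrt n$, define $\theta(h)=(b\tr,\varsigma^2)\tr$ by
\[
\frac\sigma\varsigma=1+\frac{c}{2\sigma\sqrt n},\qquad
\frac{\beta-b}{\varsigma}=\frac a{\sqrt n}.
\]
This is a homeomorphism onto the parameter space, and
\begin{equation}\label{EQ:coord}
\sqrt n\,\{\theta(h)-\theta\}=-\sigma h+o(1)\quad\text{uniformly for bounded }h.
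\end{equation}
With $v_t=n^{-1/2}B_t\tr h$, the residuals become $e_t=\eps_t+v_{t1}+v_{t2}\eps_t$.
Let $p=\alpha/\kappa\in[0,2)$. For $\alpha>0$, Equation \eqref{EQ:H} now reads
\[
n\sigma^\alpha H(\theta(h))=\sum\Big\{\|g_{v_t}\|^2-\frac2p\,g_{v_t}(\eps_t)^p\Big\}.
\]
Put $d_t=g_{v_t}-g$ and $W_t=d_t(\eps_t)/g(\eps_t)\ge-1$. Since
$E[F_t\psi(\eps_t)]=\int g^2\psi$ whenever the integral exists, we have
\[
\|g_{v_t}\|^2=\|g\|^2+2E[F_tW_t]+\|d_t\|^2,\qquad g_{v_t}(\eps_t)^p=F_t(1+W_t)^p .
\]
Hence $Q_n(h):=n\sigma^\alpha\{H(\theta(h))-H(\theta)\}$ satisfies
\begin{equation}\label{EQ:identity}
\boxed{\;Q_n(h)=-2\sum\big(F_tW_t-E[F_tW_t]\big)+\sum\|d_t\|^2+\sum F_t\,\varphi(W_t)\;}
\end{equation}
with $\varphi(w)=2w-\frac2p\{(1+w)^p-1\}$. For $\alpha=0$ we have $\|g_{v_t}\|=\|g\|$ and
$Q_n=-2\sum\log(1+W_t)$, so \eqref{EQ:identity} holds with $\varphi(w)=2w-2\log(1+w)$.
In both cases $\varphi(w)=(1-p)w^2+O(|w|^3)$ as $w\to0$.

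\medskip\noindent\textbf{Step 2: Linearization.}
Let $h$ range over a fixed cube $[-K,K]^{N+1}$. All error terms in this step are uniform
in $h$. As $|x_t|\ge1$, we can choose $C$ so that $\delta_t=C|x_t|/\sqrt n$ bounds both
$|v_t|$ and the Lipschitz constant of $h\mapsto v_t$. By (A5), $\sum\delta_t^2=O(1)$ and
$\max\delta_t\to0$. Write
\[
W_t=\kappa\,v_t\tr s(\eps_t)+R_t,\qquad R_t=\frac{r_{v_t}(\eps_t)}{g(\eps_t)},\qquad
\Lambda_t=\frac{\delta_tL_{\delta_t}(\eps_t)}{g(\eps_t)}.
\]
By Lemma \ref{LEM:linear}(ii), $|r_{v_t}|\le\delta_tL_{\delta_t}$, $|R_t|\le\Lambda_t$ and
$|R_t(h)-R_t(\tilde h)|\le\Lambda_t|h-\tilde h|^{1/2}$. Moreover,
\begin{equation}\label{EQ:small}
\sum E[F_t\Lambda_t^2]\le\sum\delta_t^2\|L_{\delta_t}\|^2\to0 .
\end{equation}

Since $F_t$ is bounded, \eqref{EQ:small} and Lemma \ref{LEM:max} with $X_t=F_tR_t$ give
\begin{equation}\label{EQ:lin}
\sum\big(F_tW_t-E[F_tW_t]\big)=\kappa\,h\tr G_n+o_p(1),\qquad
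G_n=\frac1{\sqrt n}\sum B_t\big\{F_ts(\eps_t)-E[F_ts(\eps_t)]\big\}.
\end{equation}
Next, $\sum\|g\,v_t\tr s\|^2=\sum v_t\tr Jv_t\to h\tr\Psi h$. The sum
$\sum F_t\{v_t\tr s(\eps_t)\}^2$ has the same limit in probability. This is the weak law
for the IID matrices $F_ts(\eps_t)s(\eps_t)\tr$, of mean $J$, with weights
$O(\delta_t^2)$: truncate at a fixed level and apply Chebyshev's inequality.
By \eqref{EQ:small} and the triangle inequality, the remainders do not affect these sums
of squares, so
\begin{equation}\label{EQ:quad}
\sum\|d_t\|^2=\kappa^2h\tr\Psi h+o(1),\qquad\sum F_tW_t^2=\kappa^2h\tr\Psi h+o_p(1).
\end{equation}

It remains to replace $\varphi(W_t)$ by $(1-p)W_t^2$. Fix $\tau\in(0,1/2]$ and put
$U_t=\kappa\delta_t|s(\eps_t)|+\Lambda_t$, so that $|W_t|\le U_t$. The terms with
$U_t\le\tau$ cause an error of at most $C\tau\sum F_tW_t^2$. For the others,
\[
\sum E\big[F_tU_t^2\,1\{U_t>\tau\}\big]
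\le4\kappa^2\sum\delta_t^2\int g^2|s|^2\,1\{2\kappa\delta_t|s|>\tau\}
+4\sum E[F_t\Lambda_t^2]\to0 .
\]
If $\alpha>0$, then $|\varphi(w)|\le Cw^2$ on $[-1,\infty)$, so these terms contribute
$o_p(1)$. If $\alpha=0$, then $F_t=1$, so with probability tending to one there are no
such terms. Letting $\tau\to0$ justifies the replacement. As $(2-p)\kappa=1$,
Equations \eqref{EQ:identity}, \eqref{EQ:lin} and \eqref{EQ:quad} yield
\begin{equation}\label{EQ:LAQ}
Q_n(h)=\kappa\,\big(h\tr\Psi h-2h\tr G_n\big)+o_p(1).
\end{equation}

\medskip\noindent\textbf{Step 3: Completing the square.}
The vector $G_n$ is a sum of centred, square integrable IID vectors with weights
$O(\delta_t)$. So Lindeberg's condition holds and $G_n\dto\mathcal N(0,\Omega)$.
In particular $Z_n=\Psi^{-1}G_n=O_p(1)$, and \eqref{EQ:LAQ} gives, uniformly on the ball
$|h-Z_n|\le1$,
\[
Q_n(h)-Q_n(Z_n)=\kappa\,(h-Z_n)\tr\Psi(h-Z_n)+o_p(1).
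\]
The function $Q_n$ is continuous with values in $(-\infty,\infty]$, and its domain contains
this ball with probability tending to one. On that event let $\widehat h$ be the
lexicographically first minimizer of $Q_n$ on the ball, and otherwise let $\widehat h=0$.
The left side above is at most zero at $\widehat h$, so $\widehat h=Z_n+o_p(1)$.
With probability tending to one, $\widehat h$ is thus an interior point and
$\widehat\theta_\alpha=\theta(\widehat h)$ is a local minimizer of $H$. By \eqref{EQ:coord},
\[
\sqrt n\,(\widehat\theta_\alpha-\theta)=-\sigma\Psi^{-1}G_n+o_p(1)
\dto\mathcal N_{N+1}\big(0,\sigma^2\Psi^{-1}\Omega\Psi^{-1}\big).
\]

Finally, let $f$ be differentiable. If $f(e_t)>0$ at all the fitted residuals, then
\eqref{EQ:est} is the equation $\nabla H(\widehat\theta_\alpha)=0$. This is so for
$\alpha=0$, because $H(\widehat\theta_\alpha)<\infty$. For $\alpha>0$, first delete from
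\eqref{EQ:H} any terms $f(e_t)^\alpha$ that vanish at $\widehat\theta_\alpha$. They
contribute nothing to \eqref{EQ:est}, and deleting them can only increase $H$ elsewhere,
so $\widehat\theta_\alpha$ remains a local minimizer. \hfill$\square$

\begin{remark}[Normal and Laplace errors]\label{REM:easy}
For these two densities even Lemma \ref{LEM:max} can be omitted. In both cases $g'$ is
bounded and is Lipschitz on each half-line. The functions built in Appendix
\ref{APP:linear} then satisfy $L_\delta(e)\le C\delta(1+e^2)+C\,1\{|e|\le2\delta\}$, so
$\sum E[F_t\Lambda_t]=\sum\delta_t\int gL_{\delta_t}=O(1)$. The remainder in
\eqref{EQ:lin} therefore has a H\"older constant that is $O_p(1)$. It tends to zero at each
$h$ by \eqref{EQ:small} and Chebyshev's inequality, and hence uniformly on the cube.
\end{remark}

\subsection{Asymptotics for the ATE Estimator}

We now follow the final step of \cite{RGG}. As there, $\widehat\beta_\alpha$ is the sequence
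provided by Theorem \ref{THM:MDPDE}. By \eqref{EQ:model},
\begin{equation}\label{EQ:decomp}
\sqrt{T_2}\,\big(\widehat\Delta_1^{(\alpha)}-\Delta_1\big)
=-\sqrt{T_2/T_1}\;\bar x\tr\sqrt{T_1}\,(\widehat\beta_\alpha-\beta)+S_2 .
\end{equation}
Under (A3)--(A5) this already gives
$\widehat\Delta_1^{(\alpha)}-\Delta_1=O_p(T_1^{-1/2}+T_2^{-1/2})$, which is Theorem 3.3 of
\cite{RGG}. The last assumption of \cite{RGG} is there to make the two terms of
\eqref{EQ:decomp} asymptotically independent, and we state it in that form
(see Remark \ref{REM:A6}).

\begin{enumerate}
\item[(A6)] The joint characteristic function of $\sqrt{T_1}(\widehat\beta_\alpha-\beta)$
and $S_2$, minus the product of their characteristic functions, tends to zero pointwise.
\end{enumerate}

\begin{theorem}[Theorem 3.4 of \cite{RGG}]\label{THM:ATE}
Let $\alpha\ge0$, assume \eqref{EQ:model} and (A3)--(A6), and let $T_1,T_2\to\infty$ with
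$T_2/T_1\to\omega<\infty$. Then
\[
\sqrt{T_2}\,\big(\widehat\Delta_1^{(\alpha)}-\Delta_1\big)\dto\mathcal N(0,\Sigma(\alpha)),
\qquad\Sigma(\alpha)=\omega\,E[x_t]\tr V_\alpha E[x_t]+\Sigma_2 .
\]
In particular, under the condition of Corollary \ref{COR},
\[
\Sigma(\alpha)=v_\beta(\alpha)\,\omega\,\sigma^2E[x_t]\tr\Sigma_x^{-1}E[x_t]+\Sigma_2 .
\]
\end{theorem}

\noindent\textbf{Proof:}
By Theorem \ref{THM:MDPDE}, (A3) and (A6), the pair
$(\sqrt{T_1}(\widehat\beta_\alpha-\beta),S_2)$ converges in law to
$\mathcal N(0,V_\alpha)\otimes\mathcal N(0,\Sigma_2)$. Also
$\sqrt{T_2/T_1}\,\bar x\pto\sqrt\omega\,E[x_t]$. Apply Slutsky's theorem to
\eqref{EQ:decomp}. \hfill$\square$

\begin{remark}[Stationary controls]
If the controls have the same mean in both periods, then $E[x_t]=\mu_x$ is the first column
of $\Sigma_x$, and so $E[x_t]\tr\Sigma_x^{-1}E[x_t]=1$. The last formula becomes
$\Sigma(\alpha)=v_\beta(\alpha)\omega\sigma^2+\Sigma_2$. For Laplace errors, $u^2=2$ almost
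everywhere and $\int f^{1+\alpha}=2^{-\alpha/2}/(1+\alpha)$, which gives
$v_\beta(\alpha)=(1+\alpha)^2/\{2(1+2\alpha)\}$.
\end{remark}

\begin{remark}[On Assumption (A6)]\label{REM:A6}
The wording of (A6) in \cite{RGG} mentions only the post-treatment $x_t$ and $\eta_{1t}$.
The proof there applies it to all of $S_2$, including $\Delta_{1t}$, and this reading is
necessary. Take IID normal errors, bounded IID controls independent of them, $\alpha=0$,
$T_2=T_1$ and $\Delta_{1t}=\Delta_1+\eta_{1,t-T_1}$. The pre-treatment errors then cancel
asymptotically in \eqref{EQ:decomp}. The limiting variance is $\sigma^2$, while the formula
would give $3\sigma^2$.
\end{remark}

\section{Concluding Remarks}
\label{SEC:conclusion}

The limit law of the Mean-MDPDE follows from the identity \eqref{EQ:identity}, a first
order expansion of $f^{(1+\alpha)/2}$, and the completion of a square. These steps replace
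the general theorem of \cite{GB}, the verification of its seven conditions, and the matrix
calculations of \cite[Appendix B]{RGG}. The matrix $\Psi$ arises directly as a Gram matrix,
which explains why the variance formula contains only first derivatives of $f$.
The maximal inequality is needed only to reach every density allowed by the statement;
for normal and Laplace errors Chebyshev's inequality suffices.

As in \cite{RGG}, the results concern a suitably chosen consistent solution under a
correctly specified error density. They make no assertion about other local minima of the
objective function.

\appendix

\section{Proof of Lemma \ref{LEM:linear}}
\label{APP:linear}

Put $\rho(e)=(1+e^2)^{1/2}$ and $g'=\kappa gu$. By (A4), $g$ and $\rho g'$ lie in $L^2(\R)$.
On each component of the open set $\{f>0\}$, the function $g$ is an indefinite integral of
$g'$. (For differentiable $f$ we use that an everywhere differentiable function on a compact
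interval with integrable derivative is the integral of that derivative
\cite[Theorem 7.21]{Rudin}.) Since $g$ is continuous and vanishes off these components,
summing over them shows that $g$ is an indefinite integral of $g'$ on all of $\R$.

\medskip
(i) Both $g^2$ and $(g^2)'=2\kappa g^2u$ are integrable. So $g^2$ is bounded and tends to
zero at $\pm\infty$, and $M^{(\alpha)}_{f,0,1}=\int g^2u=0$. If $v\tr Jv=0$, then
$\{(v_1+v_2e)f(e)\}'=f\,v\tr s=0$ almost everywhere on a component of $\{f>0\}$. So
$(v_1+v_2e)f(e)$ is constant there. The constant is zero: either $f$ vanishes at a finite
endpoint, or the component is $\R$, where this function is integrable. Hence $v=0$.

\medskip
(ii) Let $D_z(e)=\rho(e)\{g'(e+z\rho(e))-g'(e)\}$. Then $\|D_z\|\to0$ as $z\to0$, by the
usual proof that translation is continuous in $L^2$. Indeed, the claim is clear if $g'$ is
replaced by a continuous function of compact support, and such functions are dense in
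$L^2(\rho^2de)$. For $|z|\le1/2$ the substitutions $e\mapsto e+z\rho(e)$ act uniformly
boundedly on that space, because their derivatives and the ratios
$\rho(e+z\rho(e))/\rho(e)$ lie in $[1/2,3/2]$. By Fubini's theorem,
\[
\ell_\delta=\Big(\frac1\delta\int_{-\delta}^\delta D_z^2\,dz\Big)^{1/2}
\quad\text{satisfies}\quad\|\ell_\delta\|\to0\quad\text{as }\delta\to0.
\]
Fix $e$ and $|v|,|w|\le\delta$, and put $z_v=(v_1+v_2e)/\rho(e)$. Then $|z_v|\le\delta$,
$|z_v-z_w|\le|v-w|$, and
\[
I_v:=g(e+z_v\rho)-g(e)-z_v\rho\,g'(e)=\int_0^{z_v}D_z(e)\,dz .
\]
The Cauchy--Schwarz inequality gives $|I_v-I_w|\le\ell_\delta(\delta|v-w|)^{1/2}$, and
hence $|I_v|\le\delta\ell_\delta$. With $k_v=(1+v_2)^\kappa$,
\[
r_v=k_vI_v+(k_v-1)z_v\,\rho g'+(k_v-1-\kappa v_2)\,g .
\]
For $|v|\le\delta\le1/2$, the factor $k_v$ is bounded and Lipschitz, and the coefficients of
$\rho g'$ and $g$ have Lipschitz constants at most $C\delta$. All these constants depend only
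on $\kappa$. Since $|v-w|\le(2\delta|v-w|)^{1/2}$, we may take
$L_\delta=C\{\ell_\delta+\delta(\rho|g'|+g)\}$. \hfill$\square$

\section{Proof of Lemma \ref{LEM:max}}
\label{APP:max}

This is the standard dyadic argument. Let $\xi_t$ be independent random signs and put
$Y(h)=\sum\xi_tX_t(h)$. Comparing each $X_t$ with an independent copy and using Jensen's
inequality bounds the left side by $2E\sup|Y|$. Now condition on the $X_t$ and $A_t$, and
let $A^2=\sum A_t^2$.

Suppose that $Y_1,\dots,Y_m$ are linear combinations of the $\xi_t$ whose coefficient vectors
have length at most $a$. From $\cosh x\le\exp(x^2/2)$ we get
$\exp(\lambda E\max_j|Y_j|)\le2m\exp(\lambda^2a^2/2)$ for all $\lambda>0$. Hence
$E\max_j|Y_j|\le a\{2\log(2m)\}^{1/2}$.

Obtain $h_k$ from $h$ by rounding each coordinate towards zero to a multiple of $2^{1-k}K$.
Then $h_0=0$, $h_k\to h$ and $|h_k-h_{k-1}|\le2^{1-k}K\sqrt q$. Moreover, $h_k$ determines
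$h_{k-1}$ and takes at most $(2^k+1)^q$ values. Since
$Y(h)=\sum_{k\ge1}\{Y(h_k)-Y(h_{k-1})\}$, the conditional expectation of $\sup|Y|$ is at most
\[
A\sum_{k\ge1}\big(2^{1-k}K\sqrt q\big)^{1/2}\big\{2\log\big(2(2^k+1)^q\big)\big\}^{1/2}.
\]
The series converges, and $E[A]\le(\sum E[A_t^2])^{1/2}$. \hfill$\square$

\end{document}
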